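# Matrix Completion with Side Information: A Short Proof without Dual Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Jin and Zhou showed that an incoherent $n\times m$ matrix of rank $r$, whose column and row spaces lie in known incoherent subspaces of dimensions $r_a$ and $r_b$, is recovered by trace norm minimization from $O(r(r_a+r_b)\ln(2r_a/r)\ln n)$ random entries. Existing proofs of such guarantees construct a dual certificate. In this work, we give a short proof that needs no certificate. We normalize the competing solutions in the entrywise $\ell_1$ norm and show that the sample cannot miss the support of any of them. This takes one application of Hölder's inequality and standard estimates for a single matrix of random signs. We obtain the theorem with its stated constants and probability. The same proof removes the factor $\ln(2r_a/r)$ and one of the hypotheses.

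## 1 Introduction

Matrix completion asks for a low-rank matrix $M\in\mathbb R^{n\times m}$ given a random subset of its entries. Ordinarily the number of entries must grow at least linearly with $n+m$. Xu, Jin and Zhou [18] showed that logarithmic growth suffices when side information confines the columns and rows of $M$ to known subspaces of fixed dimension.

Their analysis follows the golfing scheme of Gross [9] and Recht [13]. It splits the sample into batches, builds an approximate dual certificate by recursion, and tracks the residual in two norms. A separate comparison of the sampling operator on the tangent space and on its complement then absorbs the last residual. Four different concentration estimates are needed.

In this work, we replace all of this by three steps.

- If recovery fails, some matrix $H$ vanishes on the sample, has entrywise $\ell_1$ norm one, and has small trace norm off the tangent space.
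- By symmetrization, this is unlikely unless such matrices can correlate strongly with a matrix $G$ of random signs placed on the sample.
- By Hölder's inequality, the correlation is controlled by the largest entry of the tangent part of $G$ and the spectral norm of its normal part. Both parts are sums of independent terms.

The choice of the $\ell_1$ norm is what makes the argument work. It is an average over entries, so it can be symmetrized. It is also dual to the largest entry, which is the quantity that incoherence controls. Apart from elementary facts about norms and expectations, we quote only the Golden–Thompson inequality.

Section 2 discusses earlier work. Section 3 states the problem and the results, Section 4 gives the complete proof, and Section 5 concludes.

## 2 Related work

**Matrix Completion** Candès and Recht [3] and Candès and Tao [4] proved exact recovery by expanding a dual certificate in a series. Golfing [9, 13] shortened these proofs considerably and remains the textbook argument [2]. It was extended to side information in [18] and by Chen [5], who also removed the joint coherence parameter $\mu_1$. Ledent et al. [11] treated side information that is not orthonormal, again with a certificate.

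Without side information, Ding and Chen [7] reduced the second logarithmic factor by a leave-one-out analysis. Hariri [10] and Yan et al. [19] recently removed it. The former bounds a polynomial certificate by trace moments and cumulants, and the latter builds a certificate from U-statistics. These three results do not involve $\mu_1$, and in that respect they are stronger than ours. Our argument keeps $\mu_1$, as [18] does. It reaches a single logarithm with no certificate, no iteration and no near-isometry estimate on the tangent space.

**Symmetrization and $\ell_1$ Sampling** Our probabilistic tools are classical. Lemma 2 below is symmetrization followed by contraction [12], and Lemma 3 is the exponential moment bound of Ahlswede and Winter [1]. We include their short proofs. The closest precedent for our method is the sampling of subspaces of $L_1$ by Talagrand [15], especially its elementary treatment by Cohen and Peng [6]. There one removes absolute values by contraction, moves a projection onto the random signs, and applies $\ell_1$–$\ell_\infty$ duality. We treat the tangent space in the same way.

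Excluding descent directions by an empirical process bound is familiar for measurements with a small-ball property [17]. Rademacher averages of trace norm balls are standard in approximate completion [11, 14]. Our contribution is the observation that, once the descent directions are normalized in $\ell_1$, these tools give *exact* recovery from sampled entries.

## 3 Exact Recovery with Side Information

We recall the setting of [18], and then state its theorem and the stronger bound that we prove.

### 3.1 The Recovery Problem

Let $M\in\mathbb R^{n\times m}$, $n\ge m$, have rank $r\ge1$ and compact singular value decomposition $M=U\Sigma V^\top$. The side information consists of matrices $A\in\mathbb R^{n\times r_a}$ and $B\in\mathbb R^{m\times r_b}$ with orthonormal columns, where $r_a\ge r_b\ge r$.

**Assumption A**: $M=AZ_0B^\top$ for some $Z_0\in\mathbb R^{r_a\times r_b}$.

We observe $M$ on a uniformly random set $\Omega$ of $N$ positions. Our results also hold for $N$ independent uniform draws. Writing $\mathcal R_\Omega$ for the map that sets the entries outside $\Omega$ to zero, we solve

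$$\min_{Z\in\mathbb R^{r_a\times r_b}}\|Z\|_{tr}\quad\text{s.t.}\quad \mathcal R_\Omega(AZB^\top)=\mathcal R_\Omega(M).\tag{1}$$

Here $\|\cdot\|_{tr}$ is the trace norm. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle F,H\rangle=\operatorname{tr}(F^\top H)$. The norms $\|F\|_1=\sum_{i,j}|F_{i,j}|$ and $\|F\|_\infty=\max_{i,j}|F_{i,j}|$ are entrywise.

### 3.2 Theoretical Results

Let $P_U,P_V,P_A,P_B$ be the orthogonal projections onto the column spaces of $U,V,A,B$. The coherence parameters are

$$
\begin{aligned}
\mu_0&=\max\Big(\frac nr\max_i\|P_U\mathbf e_i\|^2,\ \frac mr\max_j\|P_V\mathbf e_j\|^2\Big),\qquad \mu_1=\frac{mn}{r}\|UV^\top\|_\infty^2,\\
\mu_{AB}&=\max\Big(\frac n{r_a}\max_i\|P_A\mathbf e_i\|^2,\ \frac m{r_b}\max_j\|P_B\mathbf e_j\|^2\Big).
\end{aligned}
$$

**Theorem 1** (Theorem 1 of [18]). *Put $\mu=\max(\mu_0,\mu_{AB})$, $q_0=\frac12(1+\log_2r_a-\log_2r)$, and*

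$$\Omega_0=\frac{128\beta}{3}\mu\max(\mu_1,\mu)\,r(r_a+r_b)\ln n,\qquad \Omega_1=\frac{8\beta}{3}\mu^2(r_ar_b+r^2)\ln n.$$

*If $\Omega_1\ge q_0\Omega_0$ and $N\ge q_0\Omega_0$, then $Z_0$ is the unique optimizer of (1) with probability at least $1-4(q_0+1)n^{-\beta+1}-2q_0n^{-\beta+2}$.*

We deduce it from a bound that holds for every sample size.

**Theorem 2.** *Let $K=\max(\mu_0\mu_{AB},\mu_1)\,r(r_a+r_b)$. The probability that $Z_0$ is not the unique optimizer of (1) is at most*

$$2mn\exp\Big(-\frac{N}{64K}\Big).$$

Thus $64K\ln(2mn/\delta)$ entries suffice for failure probability $\delta$. Neither the factor $q_0$ nor the hypothesis on $\Omega_1$ is needed.

Avoiding the recursion also matters for the exact threshold in Theorem 1. Lemma 10 in the supplement of [18] bounds the golfing residual after $q$ batches by $2^{-q}$. In the Frobenius norm, which is the norm required there, the recursion gives $2^{-q}\sqrt r$. This calls for $\frac12\log_2(2r_a)$ batches instead of $q_0$. The proof below shows that the theorem is nevertheless correct as stated.

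## 4 Proof of Theorems 1 and 2

Lemma 1 gives a deterministic condition for recovery. Lemma 2 bounds the probability that it fails in terms of a matrix of random signs, and Lemmas 3 and 4 estimate that matrix.

It suffices to treat $N$ independent uniform positions $(i_k,j_k)$. Indeed, the set of distinct positions drawn can be padded with uniformly chosen new positions until it has size $N$. By symmetry the result is a uniform set of size $N$, and adding observations cannot destroy the unique optimality of $Z_0$. From now on $\Omega$ is the set of positions drawn. Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, independent of the positions, and put

$$X_k=mn\,\mathbf e_{i_k}\mathbf e_{j_k}^\top,\qquad G=\sum_{k=1}^N\epsilon_kX_k.$$

The scaling is chosen so that $\mathbb E|\langle X_k,H\rangle|=\|H\|_1$ for every fixed $H$.

By Assumption A, $P_A-P_U$ and $P_B-P_V$ are orthogonal projections. As in [18], define

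$$P_T(F)=P_UFP_B+(P_A-P_U)FP_V,\qquad P_{T^\perp}(F)=(P_A-P_U)F(P_B-P_V).$$

These are orthogonal projections on $\mathbb R^{n\times m}$, and $P_T(F)+P_{T^\perp}(F)=P_AFP_B$.

### 4.1 A Deterministic Condition for Recovery

Let $\nu=\|UV^\top\|_\infty$ and

$$\mathcal C=\big\{H:\ H=P_AHP_B,\quad \|H\|_1=1,\quad \|P_{T^\perp}(H)\|_{tr}\le\nu\big\}.$$

This set is compact, contains $M/\|M\|_1$, and does not depend on the sample.

**Lemma 1.** *If $Z_0$ is not the unique optimizer of (1), then some $H\in\mathcal C$ vanishes on $\Omega$.*

*Proof.* Let $Z\ne Z_0$ be feasible with $\|Z\|_{tr}\le\|Z_0\|_{tr}$, and put $H=A(Z-Z_0)B^\top$. Then $H$ vanishes on $\Omega$. Since $A$ and $B$ have orthonormal columns, $H\neq0$ and $\|M+H\|_{tr}\le\|M\|_{tr}$.

We use the usual subgradient of the trace norm. Take a compact singular value decomposition $P_{T^\perp}(H)=U_\perp\Sigma_\perp V_\perp^\top$ and set $W=U_\perp V_\perp^\top$, with $W=0$ if $P_{T^\perp}(H)=0$. Then $W=P_{T^\perp}(W)$, so $U^\top W=0$, $WV=0$ and $\|UV^\top+W\|\le1$. Hence

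$$\|M\|_{tr}\ge\langle UV^\top+W,\,M+H\rangle=\|M\|_{tr}+\langle UV^\top,H\rangle+\|P_{T^\perp}(H)\|_{tr}.$$

It follows that $\|P_{T^\perp}(H)\|_{tr}\le|\langle UV^\top,H\rangle|\le\nu\|H\|_1$, and so $H/\|H\|_1\in\mathcal C$. $\square$

For every $H\in\mathcal C$, Hölder's inequality gives the estimate on which the proof rests:

$$\langle G,H\rangle=\langle P_T(G),H\rangle+\langle P_{T^\perp}(G),P_{T^\perp}(H)\rangle\le\|P_T(G)\|_\infty+\nu\|P_{T^\perp}(G)\|.\tag{2}$$

In the first term the projection acts on $G$ alone, so we never need to estimate $P_T(H)$.

### 4.2 The Condition Holds with High Probability

#### 4.2.1 Reduction to Random Signs

**Lemma 2.** *Let $p$ be the probability that some $H\in\mathcal C$ vanishes on $\Omega$. For every $\theta>0$,*

$$p\le e^{-\theta N}\,\mathbb E\sup_{H\in\mathcal C}e^{2\theta\langle G,H\rangle}.$$

*Proof.* Let $X_1',\dots,X_N'$ be an independent copy of the sample. Write $h_k=\langle X_k,H\rangle$ and $h_k'=\langle X_k',H\rangle$. With all suprema over $H\in\mathcal C$,

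$$
\begin{aligned}
p\,e^{\theta N}&\le\mathbb E\sup e^{\theta\sum_k(1-|h_k|)}&&\text{(a)}\\
&\le\mathbb E\sup e^{\theta\sum_k(|h'_k|-|h_k|)}&&\text{(b)}\\
&=\mathbb E\sup e^{\theta\sum_k\epsilon_k(|h'_k|-|h_k|)}&&\text{(c)}\\
&\le\mathbb E\sup e^{2\theta\sum_k\epsilon_k|h_k|}&&\text{(d)}\\
&\le\mathbb E\sup e^{2\theta\sum_k\epsilon_kh_k}.&&\text{(e)}
\end{aligned}
$$

The steps are justified as follows.

- (a) holds because a matrix that vanishes on $\Omega$ has $h_k=0$ for all $k$.
- (b) is Jensen's inequality, since $\mathbb E|h_k'|=\|H\|_1=1$.
- (c) holds because exchanging $X_k$ and $X_k'$ preserves the joint distribution.
- (d) follows from $e^{x+y}\le\frac12(e^{2x}+e^{2y})$ and the symmetry of the signs.
- (e) removes the absolute values one at a time. Condition on everything except $\epsilon_k$, let $w(H)>0$ be the product of the other $N-1$ factors, and put $s_\pm=\sup w(H)e^{\pm2\theta h_k}$. Then
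$$\sup w(H)e^{2\theta|h_k|}=\max(s_+,s_-),\qquad \sup w(H)e^{-2\theta|h_k|}\le\min(s_+,s_-).$$
The average of the two left sides is therefore at most $\frac12(s_++s_-)$.

Since $\sum_k\epsilon_kh_k=\langle G,H\rangle$, the lemma follows. $\square$

#### 4.2.2 An Exponential Moment Inequality

The Golden–Thompson inequality [8, 16] states that $\operatorname{tr}e^{Y+D}\le\operatorname{tr}(e^Ye^D)$ for real symmetric matrices $Y$ and $D$. It has the following standard consequence.

**Lemma 3.** *Let $S_1,\dots,S_N$ be independent copies of a random $d_1\times d_2$ matrix $S$, independent of the signs. Suppose that $\|S\|\le K$ always, $\|\mathbb E\,SS^\top\|\le K$ and $\|\mathbb E\,S^\top S\|\le K$. Then for $0<\lambda\le1/K$,*

$$\mathbb E\,e^{\lambda\|\sum_k\epsilon_kS_k\|}\le(d_1+d_2)\,e^{\lambda^2KN}.$$

*Proof.* Put $D_k=\lambda\begin{pmatrix}0&S_k\\S_k^\top&0\end{pmatrix}$ and $Y_k=\sum_{l\le k}\epsilon_lD_l$. Since $\|D_k\|\le1$ and $\cosh x\le1+x^2$ on $[-1,1]$,

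$$\mathbb E\,e^{\epsilon_kD_k}=\mathbb E\cosh D_k\preceq I+\mathbb E D_k^2\preceq e^{\lambda^2K}I.$$

Golden–Thompson and independence give $\mathbb E\operatorname{tr}e^{Y_k}\le e^{\lambda^2K}\,\mathbb E\operatorname{tr}e^{Y_{k-1}}$. Thus $\mathbb E\operatorname{tr}e^{Y_N}\le(d_1+d_2)e^{\lambda^2KN}$. This proves the claim, because $\lambda\|\sum_k\epsilon_kS_k\|$ is an eigenvalue of $Y_N$. $\square$

#### 4.2.3 Bounding $\|P_T(G)\|_\infty$ and $\|P_{T^\perp}(G)\|$

**Lemma 4.** *For $0<\lambda\le1/K$,*

$$\mathbb E\,e^{\lambda\|P_T(G)\|_\infty}\le2mn\,e^{\lambda^2KN},\qquad \mathbb E\,e^{\lambda\nu\|P_{T^\perp}(G)\|}\le(m+n)\,e^{\lambda^2KN}.$$

*Proof.* Let $X=mn\,\mathbf e_i\mathbf e_j^\top$ with $(i,j)$ uniform. For every position $(a,b)$,

$$\|P_T(\mathbf e_a\mathbf e_b^\top)\|_F^2\le\|P_U\mathbf e_a\|^2\|P_B\mathbf e_b\|^2+\|P_A\mathbf e_a\|^2\|P_V\mathbf e_b\|^2\le\frac{\mu_0\mu_{AB}\,r(r_a+r_b)}{mn}\le\frac K{mn}.$$

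Fix $(a,b)$ and consider the scalar

$$S=[P_T(X)]_{a,b}=mn\,\langle P_T(\mathbf e_i\mathbf e_j^\top),P_T(\mathbf e_a\mathbf e_b^\top)\rangle=mn\,[P_T(\mathbf e_a\mathbf e_b^\top)]_{i,j}.$$

Cauchy–Schwarz gives $|S|\le K$, and the last expression gives $\mathbb ES^2=mn\|P_T(\mathbf e_a\mathbf e_b^\top)\|_F^2\le K$. Applying Lemma 3 with $d_1=d_2=1$ and summing over $(a,b)$ proves the first bound.

For the second, take $S=\nu P_{T^\perp}(X)=\nu mn\,\mathbf x\mathbf y^\top$, where $\mathbf x=(P_A-P_U)\mathbf e_i$ and $\mathbf y=(P_B-P_V)\mathbf e_j$. Cauchy–Schwarz on the rows of $U$ and $V$ gives $\nu\le\mu_0r/\sqrt{mn}$. Also $\|\mathbf x\|\|\mathbf y\|\le\mu_{AB}\sqrt{r_ar_b/(mn)}$. Therefore

$$\|S\|\le\mu_0\mu_{AB}\,r\sqrt{r_ar_b}\le K.$$

The vectors $\mathbf x$ and $\mathbf y$ are independent, with $\mathbb E\,\mathbf x\mathbf x^\top=(P_A-P_U)/n$ and $\mathbb E\,\mathbf y\mathbf y^\top=(P_B-P_V)/m$. Since $\nu^2mn=\mu_1r$,

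$$\mathbb E\,SS^\top=\mu_1r(r_b-r)(P_A-P_U),\qquad \mathbb E\,S^\top S=\mu_1r(r_a-r)(P_B-P_V).$$

Both have norm at most $K$, so Lemma 3 applies. $\square$

### 4.3 Proof of Theorem 2

*Proof.* By Lemma 1, recovery fails with probability at most $p$. Let $\lambda=1/(8K)$ and apply Lemma 2 with $\theta=\lambda/4$. By (2), the inequality $e^{x+y}\le\frac12(e^{2x}+e^{2y})$, and Lemma 4,

$$
\begin{aligned}
p&\le\tfrac12e^{-\lambda N/4}\Big(\mathbb E\,e^{\lambda\|P_T(G)\|_\infty}+\mathbb E\,e^{\lambda\nu\|P_{T^\perp}(G)\|}\Big)\\
&\le\Big(mn+\frac{m+n}2\Big)e^{-\lambda N/4+\lambda^2KN}\ \le\ 2mn\,e^{-N/(64K)}.\qquad\square
\end{aligned}
$$

### 4.4 Proof of Theorem 1

*Proof.* We may assume $\beta>1$ and $n\ge2$, since otherwise the claimed probability is negative. As $q_0\ge\frac12$, the hypothesis $\Omega_1\ge q_0\Omega_0$ gives

$$8r(r_a+r_b)\le r_ar_b+r^2\le r_a(r_a+r_b).$$

Hence $r_a\ge8r$, that is, $q_0\ge2$. Since $\mu\ge1$, we also have $K\le\mu\max(\mu_1,\mu)\,r(r_a+r_b)$. Therefore

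$$N\ge q_0\Omega_0\ge\tfrac{256}{3}\beta K\ln n\ge64\beta K\ln n.$$

By Theorem 2, recovery fails with probability at most $2mn\cdot n^{-\beta}\le2n^{-\beta+2}$. This is less than $4(q_0+1)n^{-\beta+1}+2q_0n^{-\beta+2}$. $\square$

## 5 Conclusion

We have proved the recovery theorem of Xu, Jin and Zhou by showing that a random sample meets the support of every descent direction of the trace norm. After normalization in $\ell_1$, inequality (2) controls all these directions at once, and the rest is standard. The proof yields the stated constants and lowers the sample complexity to $O(r(r_a+r_b)\ln n)$ for bounded coherence. It uses the joint coherence $\mu_1$, as the original theorem does. We leave open whether an equally short argument can dispense with $\mu_1$, as the certificate constructions of [5, 10, 19] do.
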